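# A Polynomial Kernel for Consecutive Ones Submatrix by Column Deletion on Unrestricted Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that the problem of deleting at most $d$ columns from a 0/1-matrix to obtain the Consecutive Ones Property has a polynomial problem kernel, with no restriction on the number of 1's in rows or columns. The kernel is computed deterministically and has $O(d^8)$ columns and $O(d^{18})$ rows. The same bounds hold for the Circular Ones Property. Dom, Guo, and Niedermeier gave a quadratic kernel for matrices with at most two 1's per row, and asked whether the unrestricted problem is even fixed-parameter tractable. We also show that their quadratic size bound does not extend: unless $\mathrm{NP}\subseteq\mathrm{coNP/poly}$, the unrestricted consecutive ones problem has no kernel with $O(d^{3-\epsilon})$ bits for any $\epsilon>0$.

## 1 Introduction

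A 0/1-matrix has the *Consecutive Ones Property (C1P)* if its columns can be ordered so that the 1's of each row form an interval. Replacing the line by a circle gives the *Circular Ones Property (Circ1P)*. Both can be recognized in linear time [4]. A few faulty columns suffice to destroy them, which motivates the following problem.

**Consecutive Ones Submatrix by column deletion (Min-COS)**
*Input:* A 0/1-matrix $M$ and an integer $d\ge 0$.
*Question:* Can the C1P be achieved by deleting at most $d$ columns of $M$?

Min-COS is NP-hard already on very sparse matrices [11, 16]. Dom, Guo, and Niedermeier [7, 8] obtained approximation and fixed-parameter algorithms for matrices with a bounded number of 1's per row, and for matrices with at most two 1's per column. For at most two 1's per row, where the task is to turn a graph into disjoint paths, they found a kernel with $O(d^2)$ rows and columns. We know of no earlier polynomial kernel beyond that case. They close [7] by asking whether Min-COS on unrestricted matrices is fixed-parameter tractable in $d$.

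Narayanaswamy and Subashini [14] answered the corresponding question for deleting *rows*, using the algorithm of Cao and Marx [5] for Interval Vertex Deletion. The latter problem also has a polynomial kernel [1]. This route does not carry over to columns: deleting a column removes edges, rather than a vertex, from the intersection graph of the rows.

Our main results are the following.

1. Min-COS on unrestricted matrices has a kernel with $O(d^8)$ columns and $O(d^{18})$ rows, and so does its Circ1P version (Theorem 4). In particular, both can be solved in $2^{O(d\log d)}$ time after polynomial-time preprocessing, so the question from [7] has a positive answer.
2. Unless $\mathrm{NP}\subseteq\mathrm{coNP/poly}$, Min-COS has no kernel with $O(d^{3-\epsilon})$ bits (Theorem 1).

With a bounded number of 1's per row, only one of Tucker's three infinite families of forbidden submatrices [18] has large members. Here all three do. Building on a complementation argument of Dom et al., Safe [15] showed that they become a single family in the circular setting. We call its members *wheels*: a cycle together with one further column, the *hub*. Being a hub depends on the whole cycle, and the available cycles depend on the deleted columns. The main difficulty is therefore to find few hubs that work for all deletion sets at once. For this purpose we design an approximation algorithm that, when it fails, certifies the failure by a small set of hubs.

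Several ingredients are adapted from graph modification. Small forbidden structures are handled by sunflowers, as in [10]. Solutions that hit every obstruction several times come from [1]. Exchanging one cut of a long path for another is used in [5] and, for long cycles in bipartite graphs, in [2]. Our final construction is a matrix analogue of the torso of a graph [12].

## 2 Preliminaries

A *kernelization* maps an instance $(M,d)$ in polynomial time to an equivalent instance $(M',d')$ with $d'\le d$ whose size is bounded by a function of $d$.

Let $V$ be the column set of $M$, and let $M[A]$ be the submatrix on $A\subseteq V$. Each row has two *sides*: the set of columns where it is 1, and the set where it is 0. A row *splits* a set if both of its sides meet that set.

A cyclic order of $A$ is *valid* if every side meets $A$ in an arc, where $\emptyset$ and $A$ count as arcs. We call $A$ *circular* if it has a valid order, that is, if $M[A]$ has the Circ1P. Such an order can be found in polynomial time [4]. *Opening* a valid order at $h\in A$ gives a linear order of $A\setminus\{h\}$ in which every side avoiding $h$ is an interval. Thus a matrix has the C1P iff it has the Circ1P after a 0-column is added (cf. [17]).

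A *path* is a sequence $v_1,S_1,v_2,\dots,S_{\ell-1},v_\ell$ of columns and sides with $v_i,v_{i+1}\in S_i$. It lies *in* $A$ if its columns do, and it *avoids* a column $c$ if none of its sides contains $c$. It is *induced* if its columns are distinct and each $S_i$ contains only $v_i$ and $v_{i+1}$ among them.

In analogy to asteroidal triples [18], four distinct columns $(h;a,b,c)$ of $A$ are *asteroidal in $A$* if any two of $a,b,c$ are joined by a path in $A$ avoiding $h$ and the third.

**Observation 1.**

*(a) If a path in $A$ from $a$ to $b$ avoids $c,h\in A$, then $\{c,h\}$ does not separate $a$ from $b$ in any valid order of $A$. Hence a circular set has no asteroidal quadruple.*

*(b) Suppose that a linearly ordered set contains the columns of an induced path and meets its sides in intervals. Then these columns appear monotonically, the sides cover everything between $v_1$ and $v_\ell$, and $S_i$ lies strictly between $v_{i-1}$ and $v_{i+2}$ whenever these exist.*

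## 3 Hardness Result

The kernel of [7] for matrices with two 1's per row can be encoded in $O(d^2\log d)$ bits. This is unlikely to be possible in general.

**Theorem 1.** *Unless $\mathrm{NP}\subseteq\mathrm{coNP/poly}$, Min-COS has no kernel with $O(d^{3-\epsilon})$ bits for any $\epsilon>0$.*

*Proof.* We use weak cross-composition [3, 6]. Suppose we are given $t^3$ formulas $\varphi_{ijl}$, $1\le i,j,l\le t$, in 3-CNF over the same $s$ variables. It suffices to construct in polynomial time an instance with $d\le t\cdot s^{O(1)}$ that is positive iff some formula is satisfiable.

For each of the $g=8\binom s3$ possible clauses $\gamma$, create three groups of columns $A_\gamma,C_\gamma,B_\gamma$. The groups $A_\gamma$ and $B_\gamma$ have one column per *index* in $\{1,\dots,t\}$. The group $C_\gamma$ has one column per pair of an index and an assignment to the variables of $\gamma$. List the groups clause by clause, in the order $A_\gamma,C_\gamma,B_\gamma$. Set $d=10tg-3g$, and add an *end group* of $d+1$ columns at each end of the list. The rows have the following sets of 1's.

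1. For each column $x$ outside the end groups, take $x$ together with all earlier groups, and also $x$ together with all later groups.
2. Take $\{x,y\}$ whenever $x$ and $y$ lie in different groups with the same letter and disagree in their index or in the value of a variable.
3. Take $\{a,b\}\cup(C_\gamma\setminus\{c\})$ whenever $a\in A_\gamma$, $c\in C_\gamma$, $b\in B_\gamma$ have indices $i,j,l$, the clause $\gamma$ occurs in $\varphi_{ijl}$, and the assignment of $c$ falsifies $\gamma$.

Consider a solution. A column of each end group survives. Together with two survivors from one other group, these two would form a cycle of length four under the rows of type 1, which violates the C1P. By the choice of $d$, exactly one column survives in each of the $3g$ groups. The rows of type 1 force these columns into the order of their groups, up to reversal. By type 2 they describe a single triple $(i,j,l)$ and a single assignment. By type 3 this assignment satisfies $\varphi_{ijl}$.

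Conversely, keep the end groups and the columns describing a satisfied formula and its assignment. In the order of the groups, the 1's of every row are consecutive. □

## 4 Matrices Without Small Obstructions

This section develops the structure of long wheels and derives the certifying approximation algorithm.

**Definitions and Observations.** A *wheel* of length $k\ge3$ consists of distinct columns $h,v_1,\dots,v_k$ and sides $S_1,\dots,S_k$ with
$$S_i\cap\{h,v_1,\dots,v_k\}=\{v_i,v_{i+1}\},$$
where indices are taken modulo $k$. We call $h$ the *hub*, the $v_i$ the *rim columns*, the $S_i$ the *rim sides*, and $\bigcup_i S_i$ the *body*. Every column outside the body can take the place of the hub.

A *claw* consists of six columns $a_i,b_i$ ($i=1,2,3$) and four sides that meet them in $\{a_1,b_1\}$, $\{a_2,b_2\}$, $\{a_3,b_3\}$, and $\{a_1,a_2,a_3\}$. Wheels and claws are the *obstructions*. An obstruction lies *in* $A$ if its columns do.

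**Theorem 2 ([15, Theorem 6, Lemma 9, Corollary 14]).** *A set of columns is circular iff it contains no obstruction. If there is an obstruction, one can be found in polynomial time.*

A set of columns is *tame* if all its subsets of size at most seven are circular. Every obstruction in a tame set is a wheel of length at least seven.

Given a wheel, call a side *short* if it avoids the hub and its rim columns lie in $\{v_i,v_{i+1}\}$ for some $i$. The wheel is *tight* if every side avoiding the hub is short or contains all rim columns. If a side $T$ violates this, take a maximal sequence of consecutive rim columns missed by $T$, add its two neighbors on the rim, and close the cycle with $T$. The result is a shorter wheel. So every wheel can be shortened to a tight one with the same hub, without adding columns.

**Lemma 1.** *Consider a wheel in a tame set $A$.*

*(a) The rim sides containing a given column $u\in A$ are consecutive, and there are at most three. If they are $S_i,\dots,S_{i+s}$ with $s\ge1$, then replacing $v_{i+1},\dots,v_{i+s}$ by $u$, and dropping $S_{i+1}$ if $s=2$, gives a wheel.*

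*(b) Let the wheel be tight, and let $T$ be a side avoiding the hub. If $T$ is not short, then it contains all columns of the body that lie in $A$. If $T$ is short and meets $S_i\cap A$, then $T\cap A\subseteq S_{i-4}\cup\dots\cup S_{i+4}$.*

*Proof.* We apply Observation 1(b) to valid orders of at most seven columns, opened at $h$.

(a) Let $u\in S_i\cap S_j$. Suppose that $i$ and $j$ have cyclic distance at least three, and order $\{h,u,v_j,v_{i-1},\dots,v_{i+2}\}$. The column $u$ lies between $v_{i-1}$ and $v_{i+2}$. Since $S_j$ avoids these two columns, $v_j$ also lies between them. Hence $v_j\in S_{i-1}\cup S_i\cup S_{i+1}$, which is false.

If $j=i+2$, order $\{h,u,v_i,\dots,v_{i+3}\}$. Then $u$ lies between $v_{i+1}$ and $v_{i+2}$, so $u\in S_{i+1}$. As $k\ge7$, the first statement follows. The second is immediate.

(b) If $T$ is not short, it contains all rim columns. Each $u\in S_j\cap A$ lies between $v_{j-1}$ and $v_{j+2}$ in an order of $\{h,u,v_{j-1},\dots,v_{j+2}\}$, so $u\in T$.

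If $T$ is short, choose $j$ and $u\in T\cap S_j\cap A$ such that $T$ contains no rim column other than $v_j,v_{j+1}$. For $w\in T\cap A$, order $\{h,u,w,v_{j-1},\dots,v_{j+2}\}$. Then $u$, and hence $w$, lies between $v_{j-1}$ and $v_{j+2}$. Thus $T\cap A\subseteq S_{j-1}\cup S_j\cup S_{j+1}$. By (a), $i$ and $j$ have distance at most three. □

A *strip* is a linearly ordered set $J$ of columns such that every side contained in $J$ is an interval. Such sides are called *inner*.

We partition a strip into consecutive *blocks* $B_1,B_2,\dots$ as follows. The block $B_1$ consists of the first column. The block $B_{i+1}$ extends to the farthest column that shares an inner side with the last column of $B_i$. If no later column does, then $B_{i+1}$ consists of the next column only. Consequently, every block with at least two columns lies in an inner side, and every inner side meets at most two blocks.

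An interval of $J$ is *clean* if every row splitting it has an inner side. If $I=B_p\cup\dots\cup B_q$ is clean, its *core* is $I^\circ=B_{p+3}\cup\dots\cup B_{q-3}$. A *cut* is a nonempty interval $C\subseteq I^\circ$ such that no inner side contains both the predecessor and the successor of $C$. The next lemma shows that the cuts of a core are interchangeable.

**Lemma 2.** *Let $I$ be a clean union of consecutive blocks.*

*(a) If a row of an obstruction splits $I^\circ$, then the obstruction is a wheel, its body contains $I^\circ$, and it has a rim column in every cut.*

*(b) Let $C$ be a cut, let $D$ be a set of columns with $I^\circ\not\subseteq D$, and put $D^*=(D\setminus I^\circ)\cup C$. An obstruction in $V\setminus D^*$ has at most one column in $I^\circ$. Replacing this column, if present, by a column of $I^\circ\setminus D$ gives an obstruction in $V\setminus D$ with the same sides.*

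*Proof.* (a) Not all rows of an obstruction have an inner side, since otherwise $J$ followed by the remaining columns would be a valid order for these rows.

In a claw, the row of $\{a_1,a_2,a_3\}$ splits both sides of each other row, and conversely. A row splitting $I^\circ$ has an inner side within $B_{p+2}\cup\dots\cup B_{q-2}$. Two further applications of cleanness, each losing one block at either end, give all four rows inner sides. So the obstruction is a wheel.

Put $I'=B_{p+1}\cup\dots\cup B_{q-1}$. If the row of $S_j$ splits $I'$, it has an inner side within $I$. This side must be $S_j$: the complement of $S_j$ is split by all other rim rows, which would then all have inner sides.

In particular, some inner rim side meets $I^\circ$. Extend it to a maximal sequence $S_1,\dots,S_{\ell-1}$ of consecutive inner rim sides, with $v_1<\dots<v_\ell$. The row of $S_0$ splits $S_1$, and $S_0$ is not inner. Hence $S_1\not\subseteq I'$.

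Suppose that $v_1$ does not precede $I^\circ$. Then $S_1$ meets a block of index at least $q$. So $v_1,\dots,v_\ell$ lie in blocks of index at least $q-1$, and none of $S_1,\dots,S_{\ell-1}$ meets $I^\circ$, a contradiction. Thus $v_1$ precedes $I^\circ$, and symmetrically $v_\ell$ follows it. These sides therefore cover $I^\circ$. A cut without a rim column would have its predecessor and successor in one of them.

(b) By (a), no row of the obstruction splits $I^\circ$. Its rows distinguish any two of its columns, so both claims follow. □

**Algorithms.** We first find a wheel that can be destroyed only by deleting one of a few specified columns or by deleting a cut.

**Lemma 3.** *Given a tame, non-circular set $A$, one can find in polynomial time a tight wheel $O$ in $A$ and a set $Q$ of at most $41$ of its columns. Unless $Q$ contains all columns of $O$, one also finds a core in a strip of $M[A]$ with the following property.*

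*If $D$ is disjoint from $Q$ and contains no cut, then $A\setminus D$ contains a wheel with the same hub, all of whose rim sides are short for $O$ and meet the body of $O$ in $A$.*

*Proof.* We work in $M[A]$. Fix a column $o$, and take any tight wheel $O$. If $k\le40$, let $Q$ be its column set and stop. Otherwise, by Lemma 1(a), number the rim so that $S_1,\dots,S_{k-3}$ avoid $o$. Put $J=S_8\cup\dots\cup S_{k-8}$. By Lemma 1(b), every row splitting $J$ has a side within $S_4\cup\dots\cup S_{k-4}$. This is its side avoiding $o$.

If $J\cup\{o\}$ is not circular, restart with a tight wheel in this set. All rim rows of the new wheel split $J$. Hence the union of the rim sides avoiding $o$ shrinks strictly: it gains nothing and loses $v_2$. So there are at most $|A|$ restarts.

If $J\cup\{o\}$ is circular, opening a valid order at $o$ makes $J$ a strip, with $v_8<\dots<v_{k-7}$. By Lemma 1(b), the interval $[v_{12},v_{k-11}]$ is clean. Let $I$ be the union of the blocks contained in it. Inner sides avoid $h$ and $v_1$, so they are short, and each block has at most two rim columns. Thus $I$ contains $[v_{14},v_{k-13}]$, and $I^\circ$ contains $[v_{20},v_{k-19}]$. Put
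$$Q=\{h,v_1,\dots,v_{20},v_{k-19},\dots,v_k\}.$$

Let $D$ be as in the statement. Any two consecutive columns of $[v_{20},v_{k-19}]\setminus D$ share an inner side. If they are adjacent in $J$, a rim side will do. Otherwise, we use that the interval between them is not a cut.

Adding the rest of the rim gives a path in $A\setminus D$ from $v_2$ to $v_k$ that avoids $v_1$ and $h$. By Lemma 1(a), its only column in $S_1$ is $v_2$, and its only column in $S_k$ is $v_k$. Shorten it to an induced path and close it with $S_k,v_1,S_1$. □

The following theorem is the main tool for the kernel. The columns of $P$ are protected from deletion.

**Theorem 3.** *Given any matrix $M$, an integer $d\ge0$, and $P\subseteq V$, one can compute in polynomial time one of the following:*

1. *a set $Y\subseteq V\setminus P$ with $|Y|\le49d$ such that $V\setminus Y$ is circular;*
2. *a set $H\subseteq V$ with $|H|\le(d+1)^2$ such that, for every $D\subseteq V\setminus P$ with $|D|\le d$, the set $V\setminus D$ is not tame or contains a wheel with hub in $H$.*

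*Proof.* While there is a non-circular set of at most seven columns, remove its columns outside $P$. If this happens $d+1$ times, output $H=\emptyset$. Otherwise, we obtain a tame set $A_1$ after removing at most $7d$ columns.

Now proceed in rounds $i=1,\dots,d+1$. If $A_i$ is circular, output $Y=V\setminus A_i$. Otherwise, apply Lemma 3 to $A_i$ to obtain $O_i$, $Q_i$, and possibly a core $I_i^\circ$. If the core has a cut disjoint from $P$, let $C_i$ be a smallest such cut and choose $z_i\in C_i$. Form $A_{i+1}$ by removing $Q_i\setminus P$ and, if defined, $z_i$. Any output $Y$ has size at most $7d+42d$.

Suppose that all $d+1$ rounds are completed. Let $F_j$ consist of the columns of $A_1$ outside the body of $O_j$. Form $H$ by taking $\min\{d+1,|F_j|\}$ columns from each $F_j$. Say that a subset of $A_1$ *supports* $j$ if it contains a wheel whose hub lies in $F_j$ and whose body is disjoint from $F_j$.

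*Claim.* If $D\subseteq A_i\setminus P$ and $A_i\setminus D$ supports no $j\ge i$, then $|D|\ge d+2-i$.

We use downward induction on $i$, the case $i=d+2$ being trivial. If $D$ meets $Q_i$, apply the induction hypothesis to the smaller set $D\cap A_{i+1}$.

Now let $D\cap Q_i=\emptyset$. Then the core exists and $D$ contains a cut. Otherwise, $A_i\setminus D$ would contain $O_i$ or the wheel provided by Lemma 3. The latter also has its body disjoint from $F_i$, by Lemma 1(b) applied to $A_1$, so $i$ would be supported.

Put $D^*=D$ if $I_i^\circ\subseteq D$, and $D^*=(D\setminus I_i^\circ)\cup C_i$ otherwise. Then $|D^*|\le|D|$, $z_i\in D^*$, and $D^*\cap P=\emptyset$. It suffices to show that $A_i\setminus D^*$ supports no $j>i$, since we can then apply the induction hypothesis to $D^*\cap A_{i+1}$.

Suppose that $D^*\ne D$ and that a wheel in $A_i\setminus D^*$ supports $j>i$. Lemma 2(b), applied to $M[A_i]$, gives a wheel in $A_i\setminus D$ with the same sides. If the hub is replaced in this step, then $F_j$ meets $I_i^\circ$, so the body of $O_j$ does not contain $I_i^\circ$. By Lemma 2(a), no row of $O_j$ splits $I_i^\circ$, and hence $I_i^\circ\subseteq F_j$. In either case the resulting hub lies in $F_j$, so $A_i\setminus D$ supports $j$. This contradiction proves the claim.

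For $D\subseteq V\setminus P$ with $|D|\le d$, the claim shows that $A_1\setminus D$ supports some $j$. Since $F_j\not\subseteq D$, the set $H$ contains a column of $F_j\setminus D$. This column can serve as the hub. □

## 5 Unrestricted Matrices

We treat the C1P and the Circ1P together. For the C1P, add a 0-column $\infty$ and put $P_0=\{\infty\}$. For the Circ1P, put $P_0=\emptyset$. A *candidate* is a set $D\subseteq V\setminus P_0$ with $|D|\le d$. It is a *solution* if $V\setminus D$ is circular.

We will mark a set $W$ of $O(d^8)$ columns in four steps. The marked columns witness the failure of every candidate that is not a solution (Step 1 and Lemma 7). They also contain a minimum solution if there is any solution (Lemma 8).

**Data Reduction.** We apply the following rules exhaustively.

**Rule 1:** If $V$ is circular, answer yes. If Theorem 3 with $P=P_0$ gives outcome 2, answer no.

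**Rule 2:** If Rule 1 does not apply and Theorem 3 with $P=P_0\cup\{x\}$ gives outcome 2, delete $x$ and decrease $d$ by one.

Both are correct, because outcome 2 excludes every solution disjoint from $P$. Afterwards $d\ge1$.

Consider the family of non-circular sets of at most seven columns. While it contains a sunflower with $d+2$ members, discard one of them. By the sunflower lemma [9], this can be continued in polynomial time until $O(d^7)$ sets remain. A candidate that meets all remaining sets also meets all discarded ones.

**Step 1:** Mark the columns of the remaining sets.

Next we build a tree of depth at most four whose nodes are labeled by sets $P$ of columns. The root has label $\emptyset$. At node $P$, apply Theorem 3 to $P_0\cup P$. If it returns a set $Y$ and $|P|<4$, give the node a child $P\cup\{y\}$ for each $y\in Y$.

Let $X_i$ and $H_i$ be the unions of the sets $Y$ and $H$, respectively, returned at depth at most $i$. Then $|X_i|=O(d^{i+1})$ and $|H_i|=O(d^{i+2})$. We may assume that at least two columns lie outside $X_4$. Otherwise there are only $O(d^5)$ columns, and we go directly to the row reduction in the proof of Theorem 4.

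**Step 2:** Mark $X_4\cup H_4$.

**Lemma 4.** *Let $\Omega\subseteq V$ be non-circular.*

*(a) We have $|\Omega\cap X_1|\ge2$.*

*(b) Let $i\le4$, and let $D$ be a candidate such that $V\setminus D$ is tame and contains no wheel with hub in $H_i$. If $\Omega\cap X_i$ is disjoint from $D$, then $|\Omega\cap X_i|\ge i+1$.*

*Proof.* For (a), put $i=1$. Walk down from the root, keeping $P\subseteq\Omega\cap X_i$. Every node reached at depth at most $i$ has outcome 1. In (a) this holds because the instance is reduced, and in (b) because $D\cap P=\emptyset$. The returned set $Y$ meets $\Omega$ in a column outside $P$, and we follow that column. The depths $0,\dots,i$ supply $i+1$ distinct columns. □

**Hubs.** Put $U=V\setminus X_1$ and $\hat U=V\setminus X_4$. Fix a valid order $\pi$ of $U$. For each $x\in X_4$, the set $\hat U\cup\{x\}$ is circular by Lemma 4(a). Fix a valid order of it, and let $\nu(x)$ be the set of the two neighbors of $x$. Write $\nu(Z)=\bigcup_{x\in Z}\nu(x)$.

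Let $Z\subseteq X_4$ and $r\in\hat U$, and take one of the two linear orders that $\pi$ induces on $\hat U\setminus\{r\}$. For a column $t$ of this order, let $\mathcal T_t$ be the family of sides that avoid $r$ and whose columns in $\hat U$ all precede $t$. The *profile at $t$* records

- which columns of $\nu(Z)$ are joined by paths in $\hat U$ with sides from $\mathcal T_t$, and
- which pairs $\{x,x'\}$ with $x\in Z$ and $x'\in\nu(x)$ lie in a side from $\mathcal T_t$.

As $t$ advances, the first item is a partition that only coarsens, and the second is a set that only grows. So the profile changes at most $4|Z|$ times.

We consider both linear orders for each of the choices
$$Z=X_4,\ r\in\nu(X_1)\qquad\text{and}\qquad Z=X_1,\ r\in\nu(X_2).$$
Break the cyclic order of $\hat U$ wherever one of these profiles changes, and on both sides of each $r\in\nu(X_2)$. This gives $O(d^7)$ arcs, called *cells*.

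**Step 3:** Mark $d+1$ columns of each cell, or all of its columns if there are fewer.

**Lemma 5.** *Let $D$ be a candidate such that $V\setminus D$ is tame but not circular. Then one of the following holds.*

*(A) Some wheel in $V\setminus D$ has its hub in $X_2\cup H_2$.*

*(B) Some wheel in $V\setminus D$ has a marked hub. Moreover, every wheel in $V\setminus D$ has its hub outside $X_2$ and at least three rim columns in $X_2$.*

*Proof.* Suppose that (A) fails. Lemma 4(b) gives the second statement of (B). For the first, we may assume that no wheel in $V\setminus D$ has its hub in $X_4\cup H_4$. Then each such wheel has at least five rim columns in $X_4$ and at least two in $X_1$.

Choose a wheel in $V\setminus D$ with the fewest columns in $X_4$, and let $h\in\hat U$ be its hub. The cell of $h$ contains a marked column $e\notin D$. We show that $e$ lies outside the body, so that it can serve as the hub.

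Suppose otherwise. Number the rim so that $a=v_1$ and $b=v_\ell$ lie in $X_4$, the columns $v_2,\dots,v_{\ell-1}$ lie in $\hat U$, and
$$e\in K:=S_1\cup\dots\cup S_{\ell-1}.$$
There are at least three further rim columns. If $e\in S_0$, Lemma 1(a) therefore gives $e\in S_0\cap S_1$ and a wheel in which $e$ replaces $a$. This contradicts our choice. Hence $e\notin S_0$, and likewise $e\notin S_\ell$.

Choose a rim column $y\notin\{a,b\}$ as follows. If $a,b\in X_1$, take $y\in X_2$ and put $Z=X_1$. Otherwise, take $y\in X_1$ and put $Z=X_4$. In the fixed order of $\hat U\cup\{y\}$, the set $K$ forms an arc that misses $y$ and $h$. It therefore misses some $r\in\nu(y)$. Since $\{r\}$ is a cell, $r$ differs from $h$ and $e$.

The set $K\cap\hat U$ is also an arc in the order $\pi$ of $\hat U$, and it misses $r$ and $h$. So it precedes $h$ in one of the two linear orders for $r$, which means $S_1,\dots,S_{\ell-1}\in\mathcal T_h$.

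The side $S_1$ contains $a$ and a column of $\hat U$, namely $v_2$, or $e$ if $\ell=2$. It thus contains some $a'\in\nu(a)$. Similarly, $S_{\ell-1}$ contains some $b'\in\nu(b)$. The profile at $h$ records the pairs $\{a,a'\}$ and $\{b,b'\}$ and a connection between $a'$ and $b'$. The profile at $e$ is the same. Consequently, there is a path from $a$ to $b$ in $\hat U\cup\{a,b\}$ that avoids $r$ and $e$.

This path may use columns of $D$. However, Lemma 4(b) shows that the *whole* set $\hat U\cup\{v_0,a,b,v_{\ell+1}\}$ is circular. Open a valid order of it at $h$, and apply Observation 1(b) to $v_0,\dots,v_{\ell+1}$. Since $e\in K\setminus(S_0\cup S_\ell)$, the column $e$ lies between $a$ and $b$. Since $r\notin K$, the column $r$ does not. So $\{e,r\}$ separates $a$ from $b$, contradicting Observation 1(a). □

**Gaps.** For each $x\in X_1$, fix a valid order $\pi_x$ of $U\cup\{x\}$. Let $N\subseteq U$ consist of $P_0$ and the two neighbors of each such $x$ in $\pi_x$. Then $2\le|N|=O(d^2)$.

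A *gap* is a maximal nonempty arc $J$ of $\pi$ disjoint from $N$. It is a strip. We denote the columns of $N$ just before and after it by $u$ and $u'$.

A side containing $x\in X_1$ and a column of $U$ contains a neighbor of $x$ in $\pi_x$, and hence meets $N$. This yields the following.

**Observation 2.** *A side that contains $v\in J$ and is not inner contains the arc $[u,v]$ or the arc $[v,u']$.*

Call a row *transversal* for $J$ if it splits $J$ and has no inner side. By Observation 2, one of its sides contains $u$ and meets $J$ in a prefix. We call this the *prefix side*. The other side contains $u'$ and the remaining suffix.

Put $R=X_2\cup H_2\cup N$. For $r\in R$ and a gap $J$, consider the transversal rows whose prefix side avoids $r$ and misses more than $d$ columns of $J$. If there are any, let $\alpha(r,J)$ be the last column of the longest of their prefixes. Define $\beta(r,J)$ symmetrically, using suffixes. The *seeds* of $J$ are all these columns together with the columns of $R\cap J$.

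A *run* is a maximal clean union of consecutive blocks of a gap. Runs are disjoint, because intersecting clean intervals have a clean union. We *flag* $N$ and all seeds. For every seed, we also flag

- the first and last column of each block at distance at most five from the block of the seed;
- for each run containing one of these blocks, the first and last column of each block at distance at most five from the first or last block of the run;
- for each such run whose core has a cut, one column of a smallest cut.

There are $O(|R|\cdot|N|)=O(d^6)$ flags.

**Step 4:** Mark all columns of $U$ at distance at most $2d+2$ from a flagged column along $\pi$.

This completes the marked set $W$, and $|W|=O(d^8)$.

A *passage* of a wheel through a gap $J$ is a numbering of its rim, together with some $\ell\ge1$, such that $v_1<\dots<v_\ell$ lie in $J$, the sides $S_1,\dots,S_{\ell-1}$ are inner, and
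$$[u,v_1]\subseteq S_0,\qquad [v_\ell,u']\subseteq S_\ell.$$
Every wheel has a rim column in $X_1$, so not all of its rim sides are inner. By Observations 1(b) and 2, every maximal nonempty sequence of consecutive inner rim sides gives a passage.

If there is a passage, then $J$ lies in the body, so $h\notin J$. The complement of $S_0$ is therefore not inner, and $S_0\cap J$ is a prefix of $J$.

**Lemma 6.** *Let $D$ be a candidate with $V\setminus D$ tame, and consider a passage through $J$ of a tight wheel in $V\setminus D$ with hub $h$. Let $r\in R$ satisfy one of the following:*

- *$r=h$;*
- *$r,h\in U\setminus J$ and $r\notin S_0$, and walking along $\pi$ from $u$ away from $J$ we meet $r$ before $h$.*

*If $S_0$ misses more than $d$ columns of $J$, then $\alpha=\alpha(r,J)$ exists, $\alpha\ge v_1$, and some short side contains $[u,\alpha]$. The mirror statement holds for $S_\ell$ and $\beta$.*

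*Proof.* The row of $S_0$ is among those considered in the definition of $\alpha$, so $\alpha\ge v_1$. Let $T$ be the prefix side attaining $\alpha$. It meets $U$ in an arc containing $u$, and it avoids $u'$ and $r$. In both cases it therefore avoids $h$. It also misses a column of $J\setminus D$, which belongs to the body. By Lemma 1(b), it is short. □

**Lemma 7.** *If $D$ is a candidate and $V\setminus D$ is tame but not circular, then four marked columns are asteroidal in $V\setminus D$.*

*Proof.* The hub and any three rim columns of a wheel are asteroidal. This settles case (B) of Lemma 5.

In case (A), take a shortest wheel in $V\setminus D$ with the given hub $h\in R$. It is tight. By Lemma 1(a), every column outside $D$ lies in at most two rim sides, which are consecutive. We may assume that the rim has only one or two columns in $X_1$.

*Claim.* If $v_0\in X_1$ and $v_1,v_2,v_3\in U$, then $S_1\cup S_2$ contains a column of $W\setminus D$.

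The set $(S_1\cup S_2)\cap U$ is an arc containing $v_1\notin D$. If it contains a flagged column, walk inside the arc from that column towards $v_1$. Within $d$ steps we find a column outside $D$, and it is marked.

Otherwise, the arc lies in a gap $J$, and $S_1,S_2$ are inner while $S_0$ is not. Up to reflection, $v_1$ starts a passage with $\ell\ge3$. If $S_0$ missed more than $d$ columns of $J$, Lemma 6 would put the flagged column $\alpha(h,J)$ into $[v_1,v_3)$. So $S_0$ misses a suffix of at most $d$ columns. This suffix contains $v_2$, which is therefore marked. The claim follows.

Suppose that two rim columns lie in $X_1$. As $k\ge7$, we can number them $v_0$ and $v_j$ with $4\le j<k$. Take $a\in S_1\cup S_2$ from the claim. It lies in no rim side other than $S_0,\dots,S_3$. The three groups of sides
$$S_0,S_1,S_2;\qquad S_1,\dots,S_{j-1};\qquad S_j,\dots,S_{k-1}$$
avoid $v_j$, $v_0$, and $a$, respectively. They show that $(h;v_0,a,v_j)$ is asteroidal.

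Suppose that only $v_0$ lies in $X_1$. Apply the claim in both directions to get $a\in S_1\cup S_2$ and $b\in S_{k-3}\cup S_{k-2}$. As $k\ge7$, the groups
$$S_0,S_1,S_2;\qquad S_1,\dots,S_{k-2};\qquad S_{k-3},S_{k-2},S_{k-1}$$
avoid $b$, $v_0$, and $a$, respectively. So $(h;v_0,a,b)$ is asteroidal. □

**Lemma 8.** *If there is a solution, then some minimum-size solution is contained in $W$.*

*Proof.* Among the minimum-size solutions, choose $D$ with the fewest unmarked columns. Suppose that $z\in D\setminus W$, and put $D'=D\setminus\{z\}$. The set $V\setminus D'$ is not circular. It is tame, because $D'$ still meets all sets marked in Step 1.

Apply Lemma 5 to $D'$, and shorten the resulting wheel to a tight one. Its hub $h$ is marked, so $z$ is a rim column. Being unmarked, $z$ lies in a gap $J$, at distance more than $2d+2$ from every flag. Let $C$ be the maximal interval of $J$ that contains $z$ and consists of columns of $D$. Its predecessor $c^-$ and successor $c^+$ lie in $J\setminus D$, within distance $d$ of $z$.

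*The wheel cannot bypass $C$.* No path in $V\setminus D$ made of short sides containing $z$ joins the two rim neighbors of $z$. Otherwise $h$ and three rim columns, different from $z$ and its neighbors, would be asteroidal in $V\setminus D$.

It follows that $z=v_i$, with $1\le i\le\ell$, for some passage through $J$. This is clear if a rim side at $z$ is inner. If neither is, each contains $[u,z]$ or $[z,u']$. They cannot share $c^-$ or $c^+$, so they form a passage with $\ell=1$.

Since $c^-\in S_{i-1}$ and $c^+\in S_i$, we conclude that
$$\text{no short side contains }[c^-,c^+].\tag{1}$$
Inner sides avoid $h$ and a rim column in $X_1$, so they are short. Thus $c^-$ and $c^+$ lie in different blocks, and $z$ is within distance $d$ of an end of its own block. That end is not flagged.

*The interval $[v_1,v_\ell]$ contains a seed.* We look for a column $r$ as in Lemma 6. In case (A), take $r=h$.

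In case (B), we have $h\in U$, and there is a rim column $y\in X_2$ other than $v_0$ and $v_{\ell+1}$. If $y\in\{v_1,\dots,v_\ell\}$, it is the desired seed. Otherwise, $y$ lies outside $K=S_0\cup\dots\cup S_\ell$. If $y\in U$, put $r=y$. If $y\in X_1$, then $K$ forms an arc of $\pi_y$ missing $y$ and $h$, and we let $r$ be a neighbor of $y$ outside $K$. In both cases $r\in(R\cap U)\setminus K$, and $J\subseteq K$. So $r$ satisfies the hypothesis of Lemma 6 or its mirror image, say the former.

By (1) and the distance from $z$ to $u'$, the side $S_0$ misses more than $d$ columns of $J$. Hence $\alpha=\alpha(r,J)\ge v_1$, and a short side contains $[u,\alpha]$. As $\alpha$ is flagged, $\alpha\ge z$ would imply $\alpha>c^+$, contrary to (1). So the seed $\alpha$ lies in $[v_1,z)$.

*The interval $C$ can be exchanged.* Let $v_1\in B_p$ and $v_\ell\in B_q$. We have $q-p\ge6$, since otherwise the seed would cause both ends of the block of $z$ to be flagged. Consecutive columns among $v_1,\dots,v_\ell$ lie in equal or adjacent blocks. Therefore
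$$B_{p+3}\cup\dots\cup B_{q-3}\subseteq[v_3,v_{\ell-2}].$$
A transversal row splitting $[v_3,v_{\ell-2}]$ would have three rim columns on each side, contrary to tightness. So this union of blocks is clean and lies in a run $I$.

Every block from $B_p$ to $B_q$ is within distance three of $I$. In particular, $I$ was treated for our seed. The block of $z$ has an unflagged end, so it is at distance more than five from the first and last block of $I$. Hence it lies in $I^\circ$. Both ends of $I^\circ$ are flagged, and so $[c^-,c^+]\subseteq I^\circ$.

By (1), $C$ is a cut. The flagged smallest cut $C^*$ satisfies $|C^*|\le|C|\le d$, so it is entirely marked. Since $c^-\in I^\circ\setminus D$, Lemma 2(b) shows that $(D\setminus I^\circ)\cup C^*$ is a solution. It is no larger than $D$ and has fewer unmarked columns, a contradiction. □

**The Kernel.** It remains to replace paths through unmarked columns by rows.

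**Theorem 4.** *Min-COS on unrestricted 0/1-matrices has a deterministic kernel with $O(d^8)$ columns and $O(d^{18})$ rows. The same holds for deleting at most $d$ columns to obtain the Circ1P.*

*Proof.* We define a matrix $M'$ with column set $W$. For all distinct $a,b,c,h\in W$, test whether $M$ has a path from $a$ to $b$ that avoids $c$ and $h$ and has no internal column in $W$. If so, fix one such path. Give $M'$ a row one of whose sides is the union of the sides of that path, restricted to $W$. If $\infty$ is present, let its entry in the row be 0.

We claim that a candidate $D\subseteq W$ is a solution for $M$ iff it is a solution for $M'$. By Lemma 8, this makes the two instances equivalent.

Take a valid order of $V\setminus D$ for $M$. The internal columns of every fixed path survive, so the union of its sides forms an arc. The restriction of the order to $W\setminus D$ is therefore valid for $M'$.

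Conversely, let $\sigma$ be a valid order of $W\setminus D$ for $M'$. Let $a,b,c,h\in W\setminus D$, and consider a path of $M$ in $V\setminus D$ from $a$ to $b$ that avoids $c$ and $h$. Divide it at its marked columns. Each piece with distinct ends yields a side of $M'$ that contains these ends and avoids $c$ and $h$. So $\{c,h\}$ does not separate $a$ from $b$ in $\sigma$.

Applied to paths with a single side, this shows that $\sigma$ is valid for $M[W\setminus D]$. Hence $D$ meets all sets marked in Step 1, and $V\setminus D$ is tame. Applied to arbitrary paths, it shows that no four marked columns are asteroidal in $V\setminus D$. By Lemma 7, $V\setminus D$ is circular.

Finally, we reduce the number of rows. Fix $d+1$ columns of $W$; if there are not that many, the instance is trivially positive. For each fixed column $h$ and each $c\in W\setminus\{h\}$, form a graph on $W$ in which $ab$ is an edge if a side of $M'$ contains $a,b$ and avoids $c,h$. By [13], we can find in polynomial time a subgraph with at most $(d+1)|W|$ edges in which the ends of every omitted edge are joined by $d+1$ internally disjoint paths. Keep one witnessing row for each retained edge. This leaves at most $(d+1)^2|W|^2=O(d^{18})$ rows.

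Let $D\subseteq W$ be a candidate, and let an order of $W\setminus D$ be valid for the kept rows. Open it at a fixed column $h\notin D$. Suppose that a side avoiding $h$ contains $a$ and $b$ but not $c$, where $a<c<b$. Then $a$ and $b$ are connected outside $D$ in the retained graph for $c,h$. Some retained edge therefore jumps over $c$, which is impossible. So the order is valid for all rows of $M'$.

For Min-COS, removing the 0-column $\infty$ gives the required instance. □

Trying all candidates in the kernel gives the following.

**Corollary 1.** *On unrestricted $m\times n$ matrices, Min-COS and its Circ1P version can be solved in $2^{O(d\log d)}+(mn)^{O(1)}$ time.*

## 6 Future Work

A large gap remains between Theorems 1 and 4. Only Step 3 marks more than $O(d^7)$ columns, so the selection of hubs is the first place to look for an improvement. Theorem 1 bounds the number of bits and leaves open whether $O(d^2)$ columns suffice. It would also be interesting to allow rows and columns to be deleted together. Our analysis uses that a tight wheel controls every row of the input, which fails once rows can be deleted.
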